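# The Total Canonical Correlation per Copy of Three Data Sets Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two data sets, the largest total canonical correlation is a sum of singular values, so it is additive over uncorrelated copies of the data. For three separately normalized data sets, mixing copies can increase it. We ask for its limit per copy. With one feature per set, this limit is the value of a semidefinite program. Using MIP\* = RE, we prove two negative results for three sets. When the number of features is part of the input, no algorithm approximates the limit within a certain absolute factor $1+\varepsilon_0$. When the number of features is a certain fixed constant, no algorithm computes it to arbitrary accuracy. Both are worst-case results, and both hold for whitened data whose joint covariance matrix is rational and has condition number at most 3.

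**Keywords:** multi-set canonical correlation analysis; maximization principle; generalized Procrustes problem; uncomputability

## 1. Introduction

Let $S_1,\dots,S_t$ be centered data matrices on the same samples, and let $C_{ij}=S_iS_j^T$, with each $C_{ii}$ positive definite. Canonical correlation analysis (CCA) with $k$ components, in its sum-of-correlations form [2,3], is the problem

$$\max\ \sum_{i<j}\operatorname{trace}(X_i^TC_{ij}X_j),\quad\text{subject to}\quad X_i^TC_{ii}X_i=I_k,\quad 1\le i\le t. \tag{1}$$

For $t=2$, the maximum is the sum of the $k$ largest eigenvalues of a symmetric definite pencil. Teng and Zhang [1] base their Jacobi–Davidson method on this maximization principle, and they propose the analogous block pencil for more than two sets. That pencil solves the problem with the pooled constraint $\sum_iX_i^TC_{ii}X_i=tI_k$. For $t\ge3$ it gives, in general, only an upper bound for (1).

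The principle has a consequence that can be stated without any pencil. Replace each $S_i$ by $S_i\otimes I_r$, so that every set consists of $r$ uncorrelated copies of its features. Ask for $rk$ components, and call the maximum $V_r$. For two sets, $V_r=rV_1$. For three sets, $V_2>2V_1$ can occur. This suggests the following question.

*What is $V_\infty=\lim_{r\to\infty}V_r/r$ for three data sets? Is it given by a maximization principle that can be evaluated?*

There is reason to hope so, because the limit makes the set of attainable correlations convex. With one feature per set and $t$ part of the input, (1) is NP-hard [4], yet a construction of Tsirelson [9] shows that $V_\infty$ is the value of a semidefinite program.

We show that the answer is nevertheless negative. Every algorithmic upper bound on $V_\infty$ is too large by an absolute factor on some three-set input (Theorem 3). Moreover, $V_\infty$ is not computable even when the number of features is a suitable constant (Theorem 4). Both results come from a reduction showing that three data sets can simulate any trace polynomial, uniformly in the number of copies (Theorem 2).

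Earlier work on (1) and its relatives concerns a single copy. It includes semidefinite relaxations [4,5] and NP-hardness results [4,6–8]. A single copy is always solvable by quantifier elimination, so those results do not bear on computability.

Our source of undecidability is MIP\* = RE [10], in its form with boundedly many answers [11,12]. Its consequences for general noncommutative optimization appear in [13,14], where the polynomials grow with the input. In our problem there are three unknown matrices and three bilinear terms. Fu, Miller and Slofstra [15] proved that *exact* membership is undecidable for quantum correlations of constant size. We borrow their idea of storing the input in real parameters, but Theorem 4 concerns approximation.

Section 2 fixes notation and states the two results that we quote. Section 3 gives the reduction and the main theorems. Examples follow in Section 4 and conclusions in Section 5. The proofs are in Appendix A.

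## 2. Preliminaries

Write $\mathbb O_n$ for the group of real orthogonal $n\times n$ matrices. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{trace}(X^TY)$. A *contraction* is a matrix with $\|X\|_2\le1$. For $X\in\mathbb R^{n\times n}$, put

$$\tau(X)=\operatorname{trace}(X)/n,\qquad |X|=\|X\|_F/\sqrt n.$$

Since our results are negative, it suffices to treat a special case of (1). Every set has $m$ features, $C_{ii}=I_m$, and $k=m$. This is also the generalized Procrustes problem, and

$$V_r(C)=\max_{X_i\in\mathbb O_{mr}}\ \sum_{i<j}\operatorname{trace}\big(X_i^T(C_{ij}\otimes I_r)X_j\big). \tag{2}$$

Let $K$ be the symmetric matrix with off-diagonal blocks $C_{ij}$ and zero diagonal blocks, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. The following elementary facts are proved in Appendix A.1.

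**Theorem 1.** *The limit $V_\infty(C)=\lim_rV_r(C)/r$ exists and equals $\sup_rV_r(C)/r$. Moreover,*

$$\max_{i<j}\|C_{ij}\|_*\le V_1\le V_\infty\le\min\Big\{\sum_{i<j}\|C_{ij}\|_*,\ \frac t2\sum_{i=1}^m\lambda_i\Big\}. \tag{3}$$

Thus $V_\infty=V_1$ for two sets, and singular values determine $V_\infty$ within a factor of 3 for three sets.

A triple $C=(C_{12},C_{13},C_{23})$ is *admissible of size $m$* if its members are rational $m\times m$ matrices of spectral norm at most $1/4$. The joint covariance matrix $I+K$ then has its eigenvalues in $[1/2,3/2]$.

A *trace polynomial of order $q$* is an expression $\Phi=\sum_lc_l\tau(w_l)$ with rational $c_l$. Each $w_l$ is a nonempty word whose letters are variables $Z_i\in\mathbb O_{qr}$, their transposes, or constants $U\otimes I_r$ with $U\in\mathbb O_q$ rational. The *length* of $\Phi$ is the total number of letters. We write $\Phi_r$ for its maximum at a given $r$, and $\Phi_\infty=\sup_r\Phi_r$.

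We also allow variables that are symmetric contractions, as abbreviations for $(Z+Z^T)/2$. This does not affect $\Phi_\infty$. Indeed, for any symmetric contraction $H$, the matrix $H\otimes I_2$ is the symmetric part of the orthogonal matrix

$$H\otimes I_2+(I-H^2)^{1/2}\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

We quote two results.

**Fact A** ([10,11]; see [12], Lemma 20). *There are constants $a\in\mathbb N$ and $0<\sigma_0<1$, and an algorithm that turns a Turing machine into a list $(x_e,y_e,R_e)$, $1\le e\le N$. Here $x_e,y_e$ belong to a finite set $\mathcal Q$ of questions, and $R_e\subseteq\{1,\dots,a\}^2$. The number*

$$\sup\ \frac1N\sum_{e=1}^N\ \sum_{(i,j)\in R_e}\tau(P_{x_e,i}P_{y_e,j})$$

*equals 1 if the machine halts, and is at most $\sigma_0$ otherwise. The supremum is over orthogonal projectors $P_{x,i}$ of any common finite size with $\sum_iP_{x,i}=I$ for all $x$.*

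This number is the synchronous quantum value of a game, with rational question probabilities represented by repetitions in the list. Real and complex projectors give the same supremum, by the identification $\mathbb C^r=\mathbb R^{2r}$. We take $\sigma_0$ rational.

**Fact B** (Kassabov [17]). *There are constants $d$ and $c_0$ such that every finite symmetric group contains elements $g_1,\dots,g_d$ with the following property. In every orthogonal representation, each vector $z$ and its group average $\bar z$ satisfy $\|z-\bar z\|^2\le c_0\sum_l\|g_lz-z\|^2$.*

This is the spectral gap form of the statement that symmetric groups are expanders of bounded degree. The $g_l$ can be found by exhaustive search, since it suffices to test the regular representation.

## 3. The Main Results

### 3.1. Reduction to Three Data Sets

We pass through functions of the form

$$\Theta(Q_1,\dots,Q_L)=\sum_i\langle E_{ii},Q_i\rangle+\sum_{i<j}\|E_{ij}-Q_iE_{ji}^TQ_j\|_F^2,\qquad Q_i\in\mathbb O_{n_i}, \tag{4}$$

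where the $E_{ij}\in\mathbb R^{n_i\times n_j}$ are contractions. Let $\Theta_r$ be the maximum of (4) after every $E_{ij}$ is replaced by $E_{ij}\otimes I_r$.

The first step lowers the degree. It is a linearization of the kind familiar from work on second moments of unitaries [16].

**Lemma 1.** *Let $\Phi$ have order $q$, length at most $s$, and coefficients in $[-1,1]$. For each integer $\kappa\ge1$, one can compute rational data (4) and a number $\theta\in\mathbb Q+\mathbb Q\sqrt2$ such that, for all $r$,*

$$\Theta_r/r=\theta+\frac q{2\kappa}\big(\Phi_r+\mathcal O(1/\kappa)\big).$$

*The implied constant depends only on $s$. The sizes $n_i$ depend only on $q$ and the words of $\Phi$, and they satisfy $L\le5s+1$ and $\sum_in_i\le8sq$.*

The second step packs all $L$ unknowns into the relative rotation between two data sets. Put $n=\sum_in_i$ and $A=\operatorname{diag}(I_{n_1},2I_{n_2},\dots,LI_{n_L})$. For $0<\varepsilon\le1/(2L)$, let $B$ have blocks $B_{ij}=|i-j|E_{ij}$ for $i\ne j$, and $B_{ii}=\varepsilon E_{ii}/4$. Define the $2n\times2n$ matrices

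$$C_{12}=\begin{bmatrix}(\varepsilon^3A)^{1/2}&0\\0&0\end{bmatrix},\quad C_{13}=\begin{bmatrix}0&0\\(I-\varepsilon^3A)^{1/2}&0\end{bmatrix},\quad C_{23}=\begin{bmatrix}\varepsilon^7B/4&0\\0&\varepsilon^{-9}I\end{bmatrix}. \tag{5}$$

**Lemma 2.** *For the triple (5) and all $r$,*

$$V_r=(1+\varepsilon^{-9})nr+\frac{\varepsilon^8}{16}\,\Theta_r+\mathcal O(\varepsilon^9nr),$$

*where the implied constant depends only on $L$.*

The first data set forces the relative rotation to be almost block diagonal. Its small off-diagonal blocks then couple the diagonal blocks at second order. A related device appears in the NP-hardness proof of [8]. Here it is essential that the error per copy does not grow with $r$ and is proportional to $n$.

**Algorithm 1** (from a trace polynomial to three data sets).
*Input:* $\Phi$ as in Lemma 1, and an integer $\kappa\ge10s+2$.

1. Form the data (4) by Lemma 1.
2. Form (5) with $\varepsilon=\kappa^{-2}$.
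3. Round the diagonal square roots down to nonnegative rationals, with error at most $\varepsilon^9$.
4. Multiply the three matrices by $\varepsilon^9/4$.

**Theorem 2.** *For every $s$ and $\eta>0$ there are $\kappa$ and a rational $c>0$, depending only on $s$ and $\eta$, with the following property. For $\Phi$ as in Lemma 1, Algorithm 1 returns an admissible triple $C\neq0$, and one can compute a rational $v$ such that*

$$\big|V_\infty(C)-v-cq\,\Phi_\infty\big|\le cq\,\eta. \tag{6}$$

*The size $m$ of $C$ depends only on $q$ and the words of $\Phi$, and $m\le16sq$. For fixed $s$, both $\kappa$ and $c$ are computable from a rational $\eta$.*

### 3.2. Uncomputability

The numbers $V_r/r$ are computable lower bounds converging to $V_\infty$, so the difficulty lies in upper bounds. A *bounding scheme* is an algorithm that, given an admissible triple $C$, prints a finite or infinite sequence of rational upper bounds on $V_\infty(C)$. There is no restriction on its running time. The pencil bound in (3) gives such a scheme. So does any computable hierarchy of semidefinite relaxations that is valid for all $r$.

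We first remove the projector constraints from Fact A. Put $\sigma_1=(1+\sigma_0)/2<1$.

**Lemma 3.** *There are fixed rational polynomials $f_R$ in two noncommuting variables, one for each $R\subseteq\{1,\dots,a\}^2$, with the following property. For the list in Fact A, the number*

$$\sup\ \frac1N\sum_e\tau\big(f_{R_e}(H_{x_e},H_{y_e})\big) \tag{7}$$

*is at least 1 if the machine halts, and at most $\sigma_1$ otherwise. The supremum is over symmetric contractions $H_x$ of any common size.*

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that every bounding scheme has an admissible input $C\ne0$ on which all printed numbers exceed $(1+\varepsilon_0)V_\infty(C)$. In particular, no algorithm returns a number in $[V_\infty,(1+\varepsilon_0)V_\infty]$ for every admissible triple.*

**Theorem 4.** *There is an absolute constant $m_0$ such that every bounding scheme has an admissible input $C$ of size $m_0$ on which the infimum of the printed numbers exceeds $V_\infty(C)$. In particular, no algorithm computes $V_\infty$ to prescribed accuracy on all admissible triples of size $m_0$.*

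We add three comments.

1. Eigenvalues and semidefinite programs with rational data can be evaluated to any accuracy. Hence no such problem computed from $C$, however large, has value $V_\infty(C)$ for all admissible triples of size $m_0$.
2. The number of copies needed is also uncomputable. No algorithm can always find an $r$ with $(1+\varepsilon_0/2)V_r/r\ge V_\infty$, because evaluating $V_r$ would then contradict Theorem 3.
3. Both theorems extend to every fixed $t\ge3$, by adding data sets that are uncorrelated with all others.

## 4. Examples

**Example 1.** Let $t=3$, $m=1$ and $C_{12}=C_{13}=C_{23}=-1/4$. The $X_i$ are signs and two of them agree, so $V_1=1/4$. With two copies, take rotations through $0$, $2\pi/3$ and $4\pi/3$. Each pair contributes $1/4$, so $V_2/2\ge3/8$. Since $\lambda_1=1/4$, (3) gives $V_\infty=3/8$. Treating two uncorrelated copies jointly thus gains 50% and attains the pencil bound.

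**Example 2.** Let $m=1$ and let $t$ be arbitrary. The matrix $G_{ij}=\tau(X_i^TX_j)$ is positive semidefinite with unit diagonal. Conversely, let $G_{ij}=u_i^Tu_j$ for unit vectors $u_i$. Following [9], choose anticommuting symmetric orthogonal matrices $\Gamma_l$ and put $X_i=\sum_l(u_i)_l\Gamma_l$. These matrices are orthogonal and reproduce $G$. Therefore

$$V_\infty=\max\Big\{\sum_{i<j}C_{ij}G_{ij}:\ G\succeq0,\ G_{ii}=1\Big\}.$$

By Theorem 4, this formula has no computable extension to $m_0$ features, even for $t=3$.

## 5. Conclusions

The total correlation per copy is a sum of singular values for two data sets, and the value of a semidefinite program for sets with one feature. For three separately normalized sets, it is uncomputable in a fixed dimension, and it cannot be approximated within an absolute factor when the dimension varies. The pooled problem remains an eigenvalue problem, but no computable refinement of its pencil recovers $V_\infty$.

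We have not estimated $m_0$ or $\varepsilon_0$, and the proofs would give poor values. We also have not shown that a single rational triple has an uncomputable value. That question and the least possible $m_0$ remain open.

## Appendix A

Auxiliary letters are local to each proof. We often use the inequality $bx-\kappa x^2\le b^2/(4\kappa)$.

### Appendix A.1

**Proof of Theorem 1.** Direct sums give $V_{r+r'}\ge V_r+V_{r'}$. Each term of (2) is at most $r\|C_{ij}\|_*$. Fekete's lemma now gives the limit and the first upper bound.

Stack the $X_i$ and divide by $\sqrt t$. The resulting matrix $Z$ has orthonormal columns, and the objective equals $\frac t2\operatorname{trace}(Z^T(K\otimes I_r)Z)$. Ky Fan's principle gives the second upper bound.

For the lower bound, align one pair optimally and multiply every other $X_l$ by an independent random sign. All remaining terms then have mean zero. □

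### Appendix A.2

**Proof of Lemma 1.** Introduce new unknowns in $\mathbb O_{qr}$, with equations, as follows.

- Take an unknown $Z_0$ with $Z_0=I$.
- For each occurrence of a letter, take an unknown $Y$. Impose $Z_iZ_0=Y$, $Z_iY=Z_0$ or $Y=U\otimes I_r$, according as the letter is $Z_i$, $Z_i^T$ or a constant.
- For each prefix of length at least two, take an unknown $W'$. Impose $WY=W'$, where $W$ represents the preceding prefix and $Y$ the last letter.

There are at most $3s+1$ unknowns and at most $2s$ product equations. Each product equation involves three distinct unknowns. Let $W_l$ represent $w_l$, and let $\Delta^2$ be the sum of $|\text{left side}-\text{right side}|^2$ over all equations. Induction along each word gives $|W_l-w_l(Z)|=\mathcal O(\Delta)$.

For a product equation $XY=W$, put

$$M=\begin{bmatrix}I&Y\\X&-W\end{bmatrix}.$$

The matrix $M^TM$ has diagonal blocks $2I$ and upper right block $Y-X^TW$. Hence $M$ has singular values $\sqrt{2\pm\rho}$, where $\rho$ runs over the singular values of $XY-W$. Since $\sqrt{2+\rho}+\sqrt{2-\rho}\le2\sqrt2-\rho^2/12$,

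$$\max_{Q\in\mathbb O_{2qr}}\operatorname{trace}(QM)-2\sqrt2\,qr\le-\tfrac1{12}\|XY-W\|_F^2,$$

with equality if $XY=W$.

Give each product equation its own unknown $Q\in\mathbb O_{2qr}$ and the penalty $\operatorname{trace}(QM)-2\sqrt2\,qr$. Give each equation $Y=U\otimes I_r$, including $Z_0=I$, the penalty

$$\langle U\otimes I_r,Y\rangle-qr=-\tfrac12\|Y-U\otimes I_r\|_F^2.$$

Let $\Xi$ be $\sum_lc_l\operatorname{trace}(W_l)$ plus $\kappa$ times the sum of all penalties. Exact solutions of the equations give $\max\Xi\ge qr\,\Phi_r$. In the other direction,

$$\Xi/(qr)\le\Phi(Z)+\mathcal O(\Delta)-\kappa\Delta^2/12\le\Phi_r+\mathcal O(1/\kappa).$$

It remains to put $\Xi/(2\kappa)$ in the form (4), up to a constant. Its linear terms have contractions as coefficients. Each pair of unknowns occurs in at most one bilinear term. That term has the form $\pm\frac12\operatorname{trace}(J^TQJ'Y)$, where $J$ and $J'$ are $2q\times q$ coordinate embeddings tensored with $I_r$.

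List the larger unknowns first. For this pair take $E_{ij}=J$ and $E_{ji}^T=\mp J'/4$, without the factors $I_r$. For pairs that do not occur, take zero blocks. Expanding the squares in (4) gives $\Theta=\Xi/(2\kappa)+r\theta$ with an explicit $\theta$. □

### Appendix A.3

**Proof of Lemma 2.** Construction (5) commutes with tensoring by $I_r$, so it suffices to treat $r=1$. For $Q\in\mathbb O_n$, put

$$h(Q)=2\varepsilon\langle B,Q\rangle-\|AQ-QA\|_F^2.$$

*Step 1.* We show that

$$V_1=(1+\varepsilon^{-9})n+\frac{\varepsilon^6}8\max h+\mathcal O(\varepsilon^9n). \tag{A1}$$

Set $G=X_2X_3^T$. Maximizing (2) over $X_1$ leaves

$$F(G)=\|C_{12}G+C_{13}\|_*+\langle C_{23},G\rangle.$$

If $G=\operatorname{diag}(Q,I)$, the nuclear norm equals $\operatorname{trace}\big(I+\varepsilon^3(Q^TAQ-A)\big)^{1/2}$. The matrix $Q^TAQ-A$ has trace zero and spectral norm at most $L$. Taylor's formula therefore gives

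$$F(\operatorname{diag}(Q,I))=(1+\varepsilon^{-9})n+\frac{\varepsilon^6}8h(Q)+\mathcal O(\varepsilon^9n).$$

For general $G$, put $\xi=n-\operatorname{trace}(G_{22})$. Orthogonality gives $\|G_{12}\|_F^2+\|G_{22}-I\|_F^2=2\xi$ and $\|G_{21}\|_F^2\le2\xi$. An orthogonal polar factor $Q$ of $G_{11}$ satisfies $\|G_{11}-Q\|_F\le\|G_{21}\|_F$. Thus $\|G-\operatorname{diag}(Q,I)\|_F^2\le6\xi$.

Apart from the term $\varepsilon^{-9}\operatorname{trace}(G_{22})$, the function $F$ is $\mathcal O(\sqrt n)$-Lipschitz in the Frobenius norm. Hence

$$F(G)-F(\operatorname{diag}(Q,I))\le\mathcal O(\sqrt{n\xi})-\varepsilon^{-9}\xi\le\mathcal O(\varepsilon^9n),$$

which proves (A1).

*Step 2.* We show that

$$\max h=\frac{\varepsilon^2}2\Theta_1+\mathcal O(\varepsilon^3n). \tag{A2}$$

Let $Q=(Q_{ij})$ maximize $h$, and let $\nu$ be the Frobenius norm of its off-diagonal block part. Then

$$-\varepsilon^2n/2\le h(I)\le h(Q)\le\varepsilon^2n/2+\mathcal O(\varepsilon\sqrt n)\,\nu-\nu^2,$$

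so $\nu^2=\mathcal O(\varepsilon^2n)$. Let $Q_i$ be an orthogonal polar factor of $Q_{ii}$. Since $1-\sigma\le1-\sigma^2$ on $[0,1]$, we have $\|Q_i-Q_{ii}\|_*\le\nu^2$.

Fix $i<j$, and write

$$g=j-i,\quad E=E_{ij},\quad E'=-Q_iE_{ji}^TQ_j,\quad P=Q_{ij},\quad P'=-Q_iQ_{ji}^TQ_j.$$

The $(i,j)$ block of $Q^TQ=I$ gives

$$Q_i^T(P-P')=(Q_i-Q_{ii})^TQ_{ij}+Q_{ji}^T(Q_j-Q_{jj})-\sum_{l\ne i,j}Q_{li}^TQ_{lj},$$

and so $\|P-P'\|_*\le3\nu^2$. The blocks $(i,j)$ and $(j,i)$ contribute to $h$ the amount

$$\varepsilon g\langle E+E',P+P'\rangle+\varepsilon g\langle E-E',P-P'\rangle-g^2\big(\|P\|_F^2+\|P'\|_F^2\big). \tag{A3}$$

The middle term is $\mathcal O(\varepsilon\nu^2)$, because $\|E-E'\|_2\le2$. By completing squares, the other terms total at most $\varepsilon^2\|E+E'\|_F^2/2$. The block $(i,i)$ contributes at most $\frac{\varepsilon^2}2(\langle E_{ii},Q_i\rangle+\nu^2)$. Summing these contributions proves the upper bound in (A2).

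Conversely, let $Q_1,\dots,Q_L$ maximize $\Theta$, and define $E,E'$ as above. Let $\Omega$ be skew-symmetric, with zero diagonal blocks and $\Omega_{ij}=Q_i^T(E+E')/(2g)$ for $i<j$. Then $\|\Omega\|_2=\mathcal O(1)$. Take $Q=\operatorname{diag}(Q_i)\,e^{\varepsilon\Omega}$.

Up to errors of spectral norm $\mathcal O(\varepsilon^2)$, we have $Q_{ii}=Q_i$ and $P=P'=\varepsilon(E+E')/(2g)$. Substitution into (A3) proves the lower bound in (A2). The lemma follows from (A1) and (A2). □

**Proof of Theorem 2.** The rounding in Algorithm 1 changes $V_r$ by at most $2\varepsilon^9nr$. The final scaling makes the triple admissible. Put $c=\varepsilon^{17}/(128\kappa)$. By Lemmas 1 and 2, uniformly in $r$,

$$\frac{V_r(C)}r=\frac{\varepsilon^9}4\Big((1+\varepsilon^{-9})n+\frac{\varepsilon^8\theta}{16}\Big)+cq\big(\Phi_r+\mathcal O(1/\kappa)+\mathcal O(\kappa\varepsilon)\big).$$

Here $\kappa\varepsilon=1/\kappa$. Let $v$ be a rational number within $cq/\kappa$ of the first term. Choose $\kappa$ to be at least a sufficiently large multiple of $1/\eta$, depending on $s$, and take the supremum over $r$. The size of $C$ is $m=2n$. □

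### Appendix A.4

**Proof of Lemma 3.** Fix $a$ distinct rational nodes in $[-1,1]$. Let $\ell_1,\dots,\ell_a$ be their Lagrange polynomials, and let $\chi$ be the monic polynomial with these roots. Put

$$f_R(H,H')=\sum_{(i,j)\in R}\ell_i(H)\ell_j(H')-\kappa\big(\chi(H)^2+\chi(H')^2\big).$$

Any projectors $P_{x,i}$ as in Fact A equal $\ell_i(H_x)$ for a symmetric contraction $H_x$ with $\chi(H_x)=0$. This settles the halting case.

For an arbitrary symmetric contraction $H$, move each eigenvalue to a nearest node, and call the result $\hat H$. Then $|H-\hat H|=\mathcal O(|\chi(H)|)$, and the $\ell_i(\hat H)$ are projectors summing to $I$. Fixed polynomials are Lipschitz in $|\cdot|$ on contractions, independently of their size. Hence

$$\tau(f_R(H,H'))\le\sum_{(i,j)\in R}\tau\big(\ell_i(\hat H)\ell_j(\hat H')\big)+\mathcal O(1/\kappa).$$

A large absolute constant $\kappa$ makes the error at most $\sigma_1-\sigma_0$. □

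### Appendix A.5

**Proof of Theorem 3.** We encode (7) in a trace polynomial of bounded length by moving the list into its constants. Repeated questions are tied together by expanders, as in the degree reduction of [18].

*Construction.* Let $\mathcal S=\{1,\dots,N\}\times\{1,2\}$. Assign the question $x(e,1)=x_e$ to the slot $(e,1)$, and $x(e,2)=y_e$ to the slot $(e,2)$. A *fiber* is the set of slots with a given question. Index the coordinates of $\mathbb R^n$, where $n=2^{2N}$, by sign vectors $\xi\in\{\pm1\}^{\mathcal S}$. On $\mathbb R^n\otimes\mathbb R^{\mathcal S}$, which has dimension $q=2Nn$, define the following constants.

- The permutations $\pi_1,\dots,\pi_d$ act on the coordinates of $\mathbb R^n$ as the elements in Fact B.
- The permutations $\rho_1,\dots,\rho_d$ act on each fiber as the elements in Fact B for that fiber.
- The diagonal matrix $D$ has entry $\xi_u$ at position $(\xi,u)$.
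- The permutation $J$ exchanges $(e,1)$ and $(e,2)$ for every $e$.
- The matrix $\Pi_R$ projects onto the slots $(e,1)$ with $R_e=R$. It is the average of $I$ and a diagonal sign matrix.

We suppress the factors $I_r$. For a symmetric contraction $H$, put

$$\Psi(H)=2\sum_R\tau\big(\Pi_Rf_R(H,JHJ)\big),\qquad\Delta^2=\sum_{U\in\{\pi_l,\rho_l,D\}}|UH-HU|^2.$$

Call $H$ *structured* if $H=I_n\otimes\bigoplus_{u\in\mathcal S}H_{x(u)}$ for symmetric contractions $H_x$. For such $H$ we have $\Delta=0$, and $\Psi(H)$ is the average in (7).

*Rigidity.* We claim that every $H$ is within $\mathcal O(\Delta+n^{-1/2})$ of a structured matrix in the norm $|\cdot|$. We modify $H$ three times. Each modification changes a commutator norm by at most twice the distance moved.

First, average $H$ over conjugation by all permutations of the coordinates of $\mathbb R^n$. By Fact B, this moves it by $\mathcal O(\Delta)$. The average has the form $(I-\Pi)\otimes G+\Pi\otimes G'$, where $\Pi=\mathbf 1\mathbf 1^T/n$ and $G,G'$ are symmetric contractions. It is within $2/\sqrt n$ of $I_n\otimes G$.

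Second, let $G_0=\bigoplus_uG_{uu}$ be the block diagonal part of $G$. For $u\ne u'$, the mean of $(\xi_u-\xi_{u'})^2$ is 2. Thus

$$|D(I_n\otimes G)-(I_n\otimes G)D|^2=2|G-G_0|^2,$$

so $G$ may be replaced by $G_0$.

Third, apply Fact B on each fiber to the tuple of blocks $G_{uu}$, and sum over the fibers. Replacing every block by its fiber average moves $G_0$ by at most $(c_0\sum_l|\rho_lG_0-G_0\rho_l|^2)^{1/2}$. This proves the claim.

*The gap.* The function $\Psi$ has an absolute Lipschitz constant. If the machine does not halt, then

$$\Psi-\kappa\Delta^2\le\sigma_1+\mathcal O(1/\kappa)+\mathcal O(n^{-1/2}).$$

Take $\kappa$ to be a large absolute constant, and make $n$ large by repeating the list. The right side is then at most $(1+\sigma_1)/2$. If the machine halts, the supremum of the left side is at least 1.

After division by an absolute constant, $\Psi-\kappa\Delta^2$ is a trace polynomial $\Phi$ with coefficients in $[-1,1]$ and length at most an absolute constant $s$. There are absolute rationals $\theta_1>\theta_0$ such that $\Phi_\infty\ge\theta_1$ if the machine halts, and $\Phi_\infty\le\theta_0$ otherwise.

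Apply Theorem 2 with $\eta=(\theta_1-\theta_0)/4$. Put $v_*=v+cq(\theta_1-\eta)$ and $\varepsilon_0=c\eta/(12s)$. If the machine halts, then $V_\infty\ge v_*$. Otherwise $V_\infty\le v_*-2cq\eta$. Since $V_\infty\le3m/4\le12sq$ by (3), the latter case gives $(1+\varepsilon_0)V_\infty<v_*$.

Suppose that a bounding scheme printed a number at most $(1+\varepsilon_0)V_\infty$ on each of these inputs. It would then print a number below $v_*$ exactly when the machine does not halt. This is impossible, because the nonhalting machines are not recursively enumerable. □

### Appendix A.6

**Proof of Theorem 4.** Now the order must also be fixed, so we store the list in the digits of a rational number.

*Step 1: encoding.* Let $n=N+|\mathcal Q|$ and $p=n(n+1)$. Consider a table with rows $0\le u<n$ and columns $0\le v\le n$. Label the rows, and the first $n$ columns, by the disjoint union of $\{1,\dots,N\}$ and $\mathcal Q$. Fill it as follows.

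- Cell $(e,e)$ contains $R_e$.
- The cells $(e,x_e)$, $(y_e,e)$ and $(x,x)$, for $x\in\mathcal Q$, contain the symbol "$=$".
- One cell in the last column contains a marker.
- All other cells contain a blank.

The number $\nu=2^{a^2}+3$ of possible symbols is an absolute constant. Identify them with the digits $i/(2\nu)$, $1\le i\le\nu$, and put $\beta=8\nu$. Distinct digits differ by at least $4/\beta$. Let $\ell_\gamma$ be the Lagrange polynomial of the digit $\gamma$, and let $\chi$ be the monic polynomial whose roots are the digits.

By the Chinese remainder theorem, $j=(n+1)u+nv$ identifies the cells with the residues modulo $p$. Let $b_j$ be the digit in cell $j$, and set

$$\alpha_j=\sum_{i\ge0}b_{j+i}\beta^{-i}\in\mathbb Q\cap(0,1),\qquad\text{so that}\qquad\alpha_j=b_j+\alpha_{j+1}/\beta.$$

The number $\alpha_j$ determines $b_j$ and $\alpha_{j+1}$. Since the marker occurs once per period, $\alpha_0,\dots,\alpha_{p-1}$ are distinct.

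Take orthogonal variables $S,T$ and symmetric contractions $B,D,P,H,H'$. Writing $[X,Y]=XY-YX$, impose

$$\begin{gathered}\chi(B)=0,\qquad P^2=P,\qquad D=B+S^TDS/\beta,\\ DP=\alpha_0P,\qquad DTP=\alpha_nTP,\qquad\ell_=(B)(H-H')=0,\\ [B,D]=[S,T]=[H,D]=[H',D]=[H,T]=[H',ST]=0,\end{gathered} \tag{A4}$$

together with

$$\tau(P)=1/p,\qquad\Psi:=\sum_R\tau\big(\ell_R(B)f_R(H,H')\big)\ge N/p. \tag{A5}$$

Write each relation $X=0$ as $\tau(X^TX)=0$, and each symmetric contraction as $(Z+Z^T)/2$. Then (A4) and (A5) become rational linear conditions on the numbers $\tau(w)$. Here $w$ runs over a finite set $\mathcal W$ of words in seven orthogonal variables, including the word $I$. The set $\mathcal W$ does not depend on the machine.

These conditions define a rational polytope $\mathcal P\subseteq[-1,1]^{\mathcal W}$, computable from the machine. Let $\mathcal M$ be the closure of the set of vectors $(\tau(w))_{w\in\mathcal W}$ attained by orthogonal matrices of all sizes. It is compact, and direct sums show that it is convex. We claim that $\mathcal M$ meets $\mathcal P$ exactly when the machine halts.

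*Step 2: the halting case.* Take a family $(H_x)$ of size $r$ in (7). Attach $H_x$ to row $x$ and to column $x$. Attach $H_{x_e}$ to row $e$, and $H_{y_e}$ to column $e$.

On $\mathbb R^p\otimes\mathbb R^r$, let $S$ be the shift $j\mapsto j+1$, and let $T=S^n$. Put $B=\bigoplus_jb_jI$ and $D=\bigoplus_j\alpha_jI$, and let $P$ project onto block 0. Let $H$ and $H'$ be block diagonal, carrying in each cell the matrix of its row and of its column, respectively.

The shift $T$ preserves rows and $ST$ preserves columns, so (A4) holds. Moreover, $\tau(P)=1/p$, and $\Psi$ is $N/p$ times the average in (7). A limit along a maximizing sequence gives a point of $\mathcal M\cap\mathcal P$.

*Step 3: the nonhalting case.* Suppose that a sequence of tuples, of varying size $r$, has trace vectors converging to a point of $\mathcal P$. Write $X\approx Y$ if $\|X-Y\|_F/\sqrt r\to0$. All matrices below have bounded spectral norm, and $p$ is fixed along the sequence.

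The relations (A4) hold with $\approx$. By rounding eigenvalues, we may assume that $\chi(B)=0$ and $P^2=P$ hold exactly. We first show that

$$DY\approx\alpha_jY\quad\Longrightarrow\quad BY\approx b_jY\ \text{ and }\ DSY\approx\alpha_{j+1}SY. \tag{A6}$$

For a digit $\gamma\ne b_j$, put $Y'=\ell_\gamma(B)Y$. Since $[B,D]\approx0$,

$$(\alpha_j-\gamma)Y'\approx(D-B)Y'\approx S^TDSY'/\beta.$$

Now $|\alpha_j-\gamma|\ge3/\beta$, while $S^TDS$ is a contraction. Hence $Y'\approx0$, and so $BY\approx b_jY$. It follows that $DSY\approx\beta S(D-B)Y\approx\alpha_{j+1}SY$, which proves (A6).

Let the $r'$ columns of $Y_0$ be an orthonormal basis of the range of $P$. Then $r'/r\to1/p$. By (A6), the matrices $Y_j=S^jY_0$ satisfy $DY_j\approx\alpha_jY_j$. Since $D$ is symmetric and the $\alpha_j$ are distinct, $W=[Y_0,\dots,Y_{p-1}]$ satisfies $W^TW\approx I$. The identity

$$\|WW^T-I\|_F^2=\|W^TW-I\|_F^2+r-pr'$$

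then gives $WW^T\approx I$. If $DY\approx\alpha_jY$, the same symmetry gives $Y_i^TY\approx0$ for $i\ne j$. Consequently,

$$DY\approx\alpha_jY\quad\Longrightarrow\quad Y\approx Y_jY_j^TY. \tag{A7}$$

We have $DTY_0\approx\alpha_nTY_0$ and $TY_j\approx S^jTY_0$. By (A6), $DTY_j\approx\alpha_{j+n}TY_j$. Together with (A7), this shows that $DY\approx\alpha_jY$ implies $DTY\approx\alpha_{j+n}TY$.

For the cell $(u,v)$ with index $j$, define $F_{uv}=(ST)^uT^vY_0$. It has orthonormal columns, and

$$DF_{uv}\approx\alpha_jF_{uv},\qquad BF_{uv}\approx b_jF_{uv}.$$

The argument used for $W$ gives $\sum_{u,v}F_{uv}F_{uv}^T\approx I$. It also gives (A7) with $F_{uv}$ in place of $Y_j$.

Define symmetric contractions $H_u=F_{u0}^THF_{u0}$ and $H'_v=F_{0v}^TH'F_{0v}$. Since $[H,D]\approx0$ and $[H',D]\approx0$, this version of (A7) gives $HF_{u0}\approx F_{u0}H_u$ and $H'F_{0v}\approx F_{0v}H'_v$. Also $F_{uv}\approx T^vF_{u0}$ and $F_{uv}=(ST)^uF_{0v}$. The last two commutation relations in (A4) therefore yield

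$$HF_{uv}\approx F_{uv}H_u,\qquad H'F_{uv}\approx F_{uv}H'_v.$$

The relation $\ell_=(B)(H-H')\approx0$ now gives $H_u\approx H'_v$ at every cell containing "$=$". Thus $H_e\approx H'_{x_e}\approx H_{x_e}$ and $H'_e\approx H_{y_e}$. Evaluating $\Psi$ cell by cell, we obtain

$$\Psi=\frac{r'}r\sum_e\tau\big(f_{R_e}(H_{x_e},H_{y_e})\big)+o(1)\le\frac{N\sigma_1}p+o(1).$$

This contradicts (A5), and the claim follows.

*Step 4: conclusion.* For rational $z\in[-1,1]^{\mathcal W}$, put $\Phi^z=\sum_wz_w\tau(w)$, retaining words with zero coefficient. Then $\Phi^z_\infty=\max_{\mu\in\mathcal M}z^T\mu$. All these polynomials have order 1 and the same words. Theorem 2 therefore turns them into triples of one size $m_0$, for every $\eta$.

Suppose that a bounding scheme has infimum $V_\infty$ on all admissible triples of size $m_0$. By (6), each printed bound $\hat V$ gives the upper bound $(\hat V-v)/c+\eta$ on $\Phi^z_\infty$. Over all rational $\eta>0$, these upper bounds have infimum $\Phi^z_\infty$.

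By the claim and strict separation of compact convex sets, the machine fails to halt exactly when some rational $z$ satisfies

$$\Phi^z_\infty<\min_{\mu\in\mathcal P}z^T\mu,$$

where an empty minimum is $+\infty$. The right side is computable by linear programming. Running the scheme in parallel for all $z$ and $\eta$ would thus recognize the nonhalting machines, which is impossible. □
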